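# Frank–Wolfe with plain subgradients: accurate matrix estimation without convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Frank–Wolfe algorithm on a nuclear norm ball when it is given subgradients of the absolute or check loss, with no smoothing or other repair. This scheme has been proposed for robust matrix estimation, although it need not converge to a minimizer. We ask whether its iterates are good estimators nonetheless, and answer the question for reduced-rank regression. Suppose that the design is whitened, the radius is well tuned, the signal-to-noise ratio is bounded, and the errors have a Lipschitz density that is positive at the target quantile. Then $O\{(n/(p+q))^{3/4}\}$ rank-one steps attain the minimax rate $r(p+q)/n$ up to logarithms, with no moment or symmetry condition. In fixed dimension, the iterates are first-order equivalent to the exact minimizer. The noise is essential. If it has an atom at zero, every iterate can stay a constant distance from the truth while the exact minimizer makes no error at all.

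**Keywords** Frank–Wolfe algorithm · Quantile regression · Reduced-rank regression · Non-smooth loss · Bahadur representation

## 1 Introduction

The absolute loss and the check loss are attractive for matrix estimation because they tolerate heavy tails and have no scale parameter. The Frank–Wolfe algorithm is attractive because each step needs only one pair of singular vectors. Jing et al. (2023, Sect. 2.3) combine the two by inserting a subgradient where the algorithm expects a gradient, and they report sensible numerical results. Their theory does not cover this proposal. Their convergence result needs a Lipschitz gradient, and their error bounds concern exact minimizers of the Huber loss.

As an optimization method, the proposal is known to be unsound. Nesterov (2018) gave a two-dimensional example on which it fails, and Cheung and Li (2018) observed poor behavior on matrix problems. The literature has therefore modified the algorithm, by enlarging the subdifferential, smoothing the loss, or adding auxiliary variables (Cheung & Li, 2018; Yurtsever et al., 2018; Ravi et al., 2019; Thekumparampil et al., 2020; Asgari & Neely, 2023). For general Lipschitz objectives, accuracy $\delta$ costs of order $\delta^{-2}$ linear minimizations, and this order cannot be improved (Lan, 2013).

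An estimator, however, is judged by its distance from the truth. We therefore ask: *is the output of the unmodified algorithm a good estimator, even when it is not a minimizer?*

To our knowledge this question has not been studied. Exact nuclear norm estimators with such losses are analyzed by Elsener and van de Geer (2018) and Chao et al. (2021). Optimizing only to statistical precision is the theme of Agarwal et al. (2012), which Li et al. (2018) carry over to projection-free methods with smooth losses. Closest in spirit, Shen et al. (2022) exploit the smoothing effect of noise for a Riemannian subgradient method, which requires the rank and a warm start. One can also regard the subgradient as an inexact gradient of the smooth population risk. The available bounds (Freund & Grigas, 2016; Hu, 2026) are linear in the gradient error, and here they give a squared estimation error of order $n^{-1/2}$ rather than $n^{-1}$.

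We make three contributions. First, we prove that the unmodified iterates attain the rate $r(p+q)/n$ up to logarithms, with a sample size nearly linear in $p+q$. Second, we show that in fixed dimension they have the same limit law as the exact minimizer. Third, we show that both conclusions can fail when the noise has an atom or is too weak. The proofs use two new tools: a potential function on which gradient errors act only at second order, and an operator norm expansion of the subgradient that is uniform over nuclear norm balls.

Section 2 describes the model and the algorithm. Section 3 states the guarantees, and Sect. 4 gives the two examples of failure. Section 5 collects the main lemmas. All proofs are in the appendices.

For a matrix $A$, we write $s_1(A)\ge s_2(A)\ge\cdots$ for its singular values, and $\|A\|$, $\|A\|_F$, $\|A\|_*$ for its operator, Frobenius and nuclear norms. We set $d=p+q$ and $\ell=\log n$. Unless stated otherwise, $\lesssim$ hides a factor depending only on the constant $b$ of Sect. 3.

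## 2 Methodology

### 2.1 Reduced-rank regression with the check loss

We observe $Y=XC^*+\Xi$. Here $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$, the matrix $C^*\in\mathbb R^{p\times q}$ has low rank, and $\Xi=[\xi_{ij}]$ contains the errors. For $\tau\in(0,1)$ let $\rho_\tau(z)=z(\tau-1\{z<0\})$, so that $\tau=1/2$ gives least absolute deviations. Writing $c_j$ for the columns of $C$, consider

$$\min_{\|C\|_*\le\lambda}\ L(C):=\frac1n\sum_{i=1}^n\sum_{j=1}^q\rho_\tau(y_{ij}-x_i^\top c_j).\tag{1}$$

We denote any minimizer by $\hat C$. A subgradient of $L$ is

$$G(C)=\frac1nX^\top\big[1\{y_{ij}<x_i^\top c_j\}-\tau\big]_{n\times q}.$$

### 2.2 The algorithm

We study the scheme of Jing et al. (2023) with the standard step size.

**Algorithm 1** Set $C_0=0$. For $k=0,1,\dots$:

1. Compute a leading pair of unit singular vectors $(u,v)$ of $-G(C_k)$, using a fixed measurable rule to break ties. Put $V_k=\lambda uv^\top$.
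2. Put $C_{k+1}=(1-\alpha_k)C_k+\alpha_kV_k$, where $\alpha_k=2/(k+2)$.

Given $X$, the matrix $G$ has finitely many possible values. All iterates therefore lie in a polytope that is inscribed in the ball and does not depend on $Y$. A minimizer outside this polytope is never approached.

## 3 Theory

We use three conditions, with constants $\sigma>0$ and $b\ge1$.

**Assumption 1** $\operatorname{rank}(C^*)\le r$, where $1\le r\le\min(p,q)$, and $\big|\lambda-\|C^*\|_*\big|\le\sigma\sqrt{d/n}$.

**Assumption 2** The $\xi_{ij}$ are i.i.d. with distribution function $F$ and density $f$. Moreover $F(0)=\tau$, $f(0)=1/\sigma$, and $f$ is Lipschitz with constant $b/\sigma^2$.

**Assumption 3** The design is fixed. With $K=b\sqrt\ell$, it satisfies $\|X^\top X/n-I\|\le K\sqrt{d/n}$. Also, for every integer $m\ge1$ and every $T\in\mathbb R^{p\times q}$ with $\|T\|\le1$ and $\|T\|_*\le m$,

$$\sum_{i,j}\big(|(XT)_{ij}|-K\big)_+^2\le K^2md.\tag{2}$$

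Assumption 2 allows Cauchy errors and skewed errors. Appendix 1 shows that Assumption 3 holds with high probability for a standard Gaussian design. It also holds for a Gaussian design with any nonsingular covariance once $X$ is replaced by $X(X^\top X/n)^{-1/2}$. This whitening preserves the rank of the coefficient matrix and turns its squared Frobenius error into the prediction error.

### 3.1 A non-asymptotic error bound

Let $\kappa=1+\lambda/\sigma$, which measures the signal-to-noise ratio.

**Theorem 1** *Suppose that Assumptions 1–3 hold and that $n\ge c_1\kappa^7d\log^{10}n\ge c_1$, where $c_1$ is a large constant depending only on $b$. With probability at least $1-1/n$, simultaneously for all $k\ge\kappa^6\log^3n$,*

$$\|C_k-C^*\|_F^2\lesssim\sigma^2\left\{\kappa\,\frac{r(p+q)\log^6n}{n}+\frac{\kappa^2r^{1/3}}{k^{4/3}}\right\}.$$

*In particular, the first term dominates for all $k\ge(\kappa n/d)^{3/4}$.*

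The first term is the minimax rate for rank $r$ (Rohde & Tsybakov, 2011), multiplied by $\kappa\log^6n$. No lower bound on the nonzero singular values of $C^*$ is needed. Apart from the radius, the algorithm uses no information about the signal or the noise, and it need not be stopped early.

The iteration count also improves on the general guarantees for the modified methods. Statistical precision corresponds to an objective accuracy of order $\sigma rd/n$. As a function of $n$, those guarantees therefore ask for $n^2$ singular vector computations, and the usual bound for smooth losses asks for $n$. Theorem 1 asks for $n^{3/4}$. For smooth strongly convex objectives, the exponent $4/3$ appears in Garber (2016) for a modified method, and linear rates are available with rank-$r$ steps (Allen-Zhu et al., 2017).

### 3.2 Equivalence with the exact minimizer

In fixed dimension, the factor $\kappa\log^6n$ disappears.

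**Theorem 2** *Let $n\to\infty$ with $p,q,b,\sigma,\tau$ fixed and $\|C^*\|_*\le\lambda=O(1)$. Under Assumptions 2 and 3,*

$$\sup_{k\ge n}\|C_k-\hat C\|_F=o_P(n^{-1/2}).$$

*If $C^*$ and $\lambda$ are also fixed and $k_n\ge n$, then $\sqrt n(C_{k_n}-C^*)$ converges in law to the projection of $\sigma\sqrt{\tau(1-\tau)}\,\mathcal G$ onto the tangent cone of the ball at $C^*$. Here $\mathcal G$ is a standard Gaussian matrix.*

We do not claim that the powers of $\kappa$ and $\log n$ in Theorem 1 are sharp, although Theorem 4 shows that some dependence on $\kappa$ is necessary. Our potential function uses the near-isotropy of the Hessian, so the results do not cover unwhitened anisotropic designs or matrix completion.

## 4 Examples

### 4.1 Errors with an atom

The absolute loss is most effective when some responses are observed exactly and the others are corrupted. In this case Algorithm 1 can be inconsistent.

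**Theorem 3** *Let $\tau=1/2$, and let the $x_i$ be i.i.d. $N(0,I_p)$. Let the errors be i.i.d., independent of $X$, and symmetric, with $\mathbb P(\xi_{ij}=0)=a>0$. Fix $\lambda$, $p$ and $q\ge64p/a^2$. For every unit vector $u^*$ and almost every unit vector $v^*$ with $|v_1^*|\ge3/4$, the following holds for $C^*=\lambda u^*v^{*\top}$. With probability tending to one,*

$$\hat C=C^*\qquad\text{and}\qquad\inf_{k\ge0}\|C_k-C^*\|_F\ge\lambda/4.$$

### 4.2 Strong signals

Even with Gaussian errors, the iterates are biased toward the interior of the ball.

**Theorem 4** *Let $p=1$, $q=2$, $\tau=1/2$ and $C^*=(\lambda,0)$. Let all $x_i$ and $\xi_{ij}$ be independent $N(0,1)$. For each $\beta>0$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\lambda>0$, with probability at least $1-\beta$,*

$$\inf_{k\ge2}\{\lambda-(C_k)_1\}\ge c\min\{\lambda/n,\ (\lambda/n^2)^{1/3}\}.$$

In this example $\hat C-C^*=O_P(n^{-1/2})$ uniformly in $\lambda$. Indeed, the set $\{\Delta:L(C^*+\Delta)\le L(C^*)\}$ does not depend on $\lambda$ and has a diameter of that order (Pollard, 1991). So Algorithm 1 loses the root-$n$ rate when $\lambda/\sqrt n\to\infty$, while $\hat C$ keeps it.

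The example also shows that Theorem 2 is not a consequence of convergence. With probability $1/2$, the unconstrained minimizer has first coordinate above $\lambda$. Then $\hat C$ lies on the circle, so $\lambda-\hat C_1=O_P(1/(n\lambda))$. For a large fixed $\lambda$ and all large $n$, the iterates therefore stay a positive distance from $\hat C$ with probability at least $1/3$.

## 5 Intermediate theoretical results

The algorithm is scale equivariant, so we take $\sigma=1$ here and in Appendices 2–4. Put $\varepsilon=\ell^3\sqrt{d/n}$.

### 5.1 Expansion of the subgradient

Let Assumptions 2 and 3 hold, with $n\ge3$ and $n\ge K^2d$. Then $\|X\|^2\le2n$. Define

$$R(\Delta)=\mathbb E\{L(C^*+\Delta)-L(C^*)\},\qquad H(\Delta)=\nabla R(\Delta)=\frac1nX^\top\{F(X\Delta)-\tau\},$$

where $F$ acts entrywise. Put $W(\Delta)=G(C^*+\Delta)-H(\Delta)$ and $Z=W(0)=G(C^*)$.

**Lemma 1** *The map $H$ is $2b$-Lipschitz in Frobenius norm, and*

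$$\|H(\Delta)-\Delta\|_F\lesssim\sqrt\ell\,\|\Delta^\top\Delta\|_F+\varepsilon\|\Delta\|_F.$$

**Lemma 2** (*Uniform remainder bound*) *Fix a matrix $\Delta^\circ$ and a number $a\ge1$. With probability at least $1-n^{-a}$, we have $\|Z\|\lesssim\varepsilon$ and*

$$\|W(\Delta)-W(\Delta^\circ)\|\lesssim\varepsilon\|\Delta-\Delta^\circ\|_*^{1/2}+\varepsilon^2\quad\text{whenever }\|\Delta-\Delta^\circ\|_*\le n.$$

*The constants depend only on $a$ and $b$.*

At distance $\sqrt{d/n}$, the remainder has order $(d/n)^{3/4}$ up to logarithms. This is the exponent of Bahadur (1966), with dimension $p+q$ rather than $pq$. There is no rank restriction, which matters because the iterates can have full rank.

### 5.2 A potential function

For $\theta\ge0$, define a thresholded weak Schatten-3 norm by

$$N_\theta(A)=\max_{1\le m\le\min(p,q)}m^{-2/3}\Big(\sum_{i\le m}s_i(A)-m\theta\Big)_+.$$

**Lemma 3** (*Second-order stability*) *Suppose that $\sum_i(s_i(B)-\theta)_+\le\lambda$ and $\|C\|_*\le\lambda$. Let $(u,v)$ be a leading singular pair of $B-C+E$, where $\|E\|\le\eta$. Let $C'=(1-\alpha)C+\alpha\lambda uv^\top$ with $\alpha\in[0,1]$. Write $N=N_\theta(B-C)$ and $N'=N_\theta(B-C')$. If $N'>0$, then*

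$$N'\le(1-\alpha)N+72\,\alpha\lambda\,\frac{(\eta+2\alpha\lambda)^2}{N'^2}.$$

Curvature of the feasible set is known to help the Frank–Wolfe algorithm (Garber & Hazan, 2015; Pokutta, 2026), but the nuclear norm ball has flat faces. Lemma 3 needs no curvature or gap assumption, because the maximizing index in $N_\theta$ always comes with a spectral gap. The exponent $2/3$ makes the resulting bound independent of that index.

## Appendices

### Appendix 1: More on the assumption on the design

We use the following covering bound twice. The $p\times q$ matrices of rank at most $m$ and Frobenius norm at most $t$ can be covered by $\exp\{O(md\log(2+t/h))\}$ Frobenius balls of radius $h$ (Candès & Plan, 2011, Lemma 3.1). Any subset of them has an $h$-net of its own points with a size of the same form.

Let $X$ be standard Gaussian, and let $n/(d\ell)$ exceed a large absolute constant. We show that Assumption 3 holds with probability at least $1-1/n$ for an absolute constant $b$. Its first part is the usual bound on the extreme singular values of a Gaussian matrix.

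For (2), it suffices to treat $m\le\min(p,q)$. Let $\Phi(T)$ be the Frobenius distance from $XT$ to the cube $[-K,K]^{n\times q}$. The left side of (2) is $\Phi(T)^2$. The function $\Phi$ is convex, and every admissible $T$ is a convex combination of matrices with rank at most $m$ and operator norm at most one. So we may restrict to such matrices.

For a fixed $T$, the variable $\Phi(T)$ is a 1-Lipschitz function of $X$. For large $b$ it vanishes with probability at least $1/2$. Gaussian concentration gives

$$\mathbb P\{\Phi(T)>K\sqrt{md}/2\}\le e^{-b^2md\ell/8}.$$

Take a union bound over $m$ and over a $1/n$-net. The discretization error is at most $\|X\|/n$, so (2) follows.

A whitened Gaussian design equals $X\Omega$, where $X$ is standard Gaussian and $\Omega^\top(X^\top X/n)\Omega=I$. On the event above, $\|\Omega\|\le2$. Applying (2) to $\Omega T/2$ verifies Assumption 3 with $2b$ in place of $b$.

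### Appendix 2: Proofs of the lemmas

**Proof of Lemma 1** A $b$-Lipschitz density is bounded by $\sqrt b\le b$. Together with $\|X\|^2\le2n$, this gives the Lipschitz bound.

Let $\phi(z)=F(z)-\tau-z$. For every $h\ge0$,

$$|\phi(z)|\le b\min(z^2,|z|)\le b\{h|z|+(|z|-h)_+\}.$$

For a column $\delta\ne0$ of $\Delta$, take $h=K\|\delta\|_2$ and apply (2) to $T=\delta e_1^\top/\|\delta\|_2$. This gives

$$\|\phi(X\delta)\|_2\le bK\big(\sqrt{2n}\,\|\delta\|_2^2+\sqrt d\,\|\delta\|_2\big).$$

The corresponding column of $H(\Delta)-\Delta$ is $X^\top\phi(X\delta)/n+(X^\top X/n-I)\delta$. Sum the squared column norms, and use $\sum_j\|\delta_j\|_2^4\le\|\Delta^\top\Delta\|_F^2$. □

**Proof of Lemma 2** The bound on $Z$ follows from Hoeffding's inequality for $u^\top Zv$ and $1/4$-nets of the two unit spheres.

For the second bound, we first control sums over rectangles by chaining. We then pass to the operator norm, in the spirit of Bilu and Linial (2006). It suffices to consider the balls $\mathcal B_t=\{\Delta:\|\Delta-\Delta^\circ\|_*\le t\}$ for the $O(\ell)$ radii $t=2^jd/n\le2n$, $j\ge0$.

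Let $S(\Delta)$ have entries $1\{\xi_{ij}<(X\Delta)_{ij}\}-F((X\Delta)_{ij})$, so that $W=X^\top S/n$. For a set $Q$ of entries, let $S_Q(\Delta)$ be the sum of $S(\Delta)-S(\Delta^\circ)$ over $Q$. Let $\mathcal Q$ consist of the rectangles $\{i:x_i^\top u>y\}\times J$, with $u$, $y$ and $J$ arbitrary. Sauer's lemma gives $|\mathcal Q|\le(n+1)^{p+1}2^q$.

*Step 1: nets.* For each power of two $m\le3n$, there is a set $\mathcal N_m\subset\mathcal B_t$ with $\log|\mathcal N_m|\lesssim md\ell$ such that every $\Delta\in\mathcal B_t$ has some $\Delta^{(m)}\in\mathcal N_m$ with $\|\Delta-\Delta^{(m)}\|\le2t/m$. To see this, truncate $\Delta-\Delta^\circ$ to rank $m$, at a cost of at most $t/m$, and use the covering bound. We take $\mathcal N_1=\{\Delta^\circ\}$.

Since $\|\Delta-\Delta^{(m)}\|_*\le2t$, condition (2) applies to $m(\Delta-\Delta^{(m)})/(2t)$. Hence

$$\text{all but at most }md\text{ entries of }X(\Delta-\Delta^{(m)})\text{ have modulus at most }4Kt/m.\tag{3}$$

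*Step 2: rectangles.* Given $Q$, let $\bar m\ge1$ be the least power of two with $\bar m\ge\sqrt{|Q|t/d}$. Then $\bar m\le3n$.

By (3), all but $3md$ entries of $X(\Delta^{(2m)}-\Delta^{(m)})$ have modulus at most $6Kt/m$. Consider any fixed pair in $\mathcal N_{2m}\times\mathcal N_m$ with this property. Its increment of $S_Q$ is a sum of independent centered variables bounded by one, with total variance at most $6bK|Q|t/m+3md$. Apply Bernstein's inequality at a level that is a large multiple of $md\ell$. Simultaneously over all such pairs and all $m$, $t$ and $Q$,

$$|S_Q(\Delta^{(2m)})-S_Q(\Delta^{(m)})|\lesssim\sqrt{K|Q|td\ell}+md\ell.$$

For the last link, put $h=4Kt/\bar m$. By (3),

$$|S_Q(\Delta)-S_Q(\Delta^{(\bar m)})|\le\bar md+bh|Q|+\#\{(i,j)\in Q:|\xi_{ij}-(X\Delta^{(\bar m)})_{ij}|\le h\}.$$

Bernstein's inequality bounds the count by a multiple of $h|Q|+\bar md\ell$, simultaneously over $\mathcal N_{\bar m}$, $t$ and $Q$. Now sum the $O(\ell)$ links. Use the choice of $\bar m$ and the trivial bound $|S_Q|\le|Q|$. With the required probability,

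$$|S_Q(\Delta)|\lesssim\ell^2\sqrt{|Q|td}+\ell\min(d,|Q|)\qquad(Q\in\mathcal Q,\ \Delta\in\mathcal B_t).\tag{4}$$

*Step 3: operator norm.* Take unit vectors $u,v$. Put $n_1(y)=\#\{i:|x_i^\top u|>y\}$ and $n_2(z)=\#\{j:|v_j|>z\}$. Write each coordinate $w$ of $Xu$ and of $v$ as $\int_0^\infty(1\{w>y\}-1\{-w>y\})\,dy$. Then (4) gives

$$n\big|u^\top\{W(\Delta)-W(\Delta^\circ)\}v\big|\lesssim\int_0^\infty\!\!\int_0^1\Big\{\ell^2\sqrt{td\,n_1(y)n_2(z)}+\ell\min\big(d,n_1(y)n_2(z)\big)\Big\}\,dz\,dy.$$

For a vector $w$ of length at most $n$, with ordered moduli $w_{(1)}\ge w_{(2)}\ge\cdots$,

$$\int_0^\infty\#\{i:|w_i|>y\}^{1/2}dy\le\sum_iw_{(i)}/\sqrt i\lesssim\sqrt\ell\,\|w\|_2.$$

Thus $\int\sqrt{n_1}\lesssim\sqrt{n\ell}$ and $\int\sqrt{n_2}\lesssim\sqrt\ell$. By (2), also $\int_K^\infty\sqrt{n_1}\lesssim K\sqrt{d\ell}$.

The first term of the double integral is therefore $O(\ell^3\sqrt{tdn})$. In the second term, bound the minimum by $d$ when $y\le K$ and by $\sqrt{dn_1n_2}$ when $y>K$. This gives $O(\ell^2Kd)$. Dividing by $n$ finishes the proof. □

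**Proof of Lemma 3** Put $A=B-C'$ and $s_i=s_i(A)$, with $s_i=0$ for $i>\min(p,q)$. The pair $(u,v)$ is leading for $A+E'$, where $E'=E+C'-C$. We have $\|E'\|\le\eta':=\eta+2\alpha\lambda$.

Let $m$ attain the maximum in $N'$, and put $T=\sum_{i\le m}(s_i-\theta)=m^{2/3}N'$. Maximality and $(1+1/m)^{2/3}\le1+2/(3m)$ give $s_{m+1}\le\theta+2T/(3m)$. This is trivially true if $m=\min(p,q)$. Also $s_1\ge\theta+T/m$. Hence

$$\gamma:=s_1-s_{m+1}\ge N'/(3m^{1/3}).$$

We now argue as in Davis and Kahan (1970). Write $\tilde A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, and use the same notation for other matrices. The vector $w=(u,v)/\sqrt2$ is a top eigenvector of $\tilde A+\tilde E'$, and its eigenvalue $\mu$ satisfies $|\mu-s_1|\le\eta'$.

Let $(u_i,v_i)$ be the singular pairs of $A$. Let $\Pi$ project onto the orthogonal complement of the first $m$ vectors $(u_i,v_i)$. This subspace is invariant under $\tilde A$, and $s_1I-\tilde A\succeq\gamma I$ on it. The identity $(s_1I-\tilde A)w=(s_1-\mu)w+\tilde E'w$ then gives $\|\Pi w\|_2\le2\eta'/\gamma$. So $P=\sum_{i\le m}u_iv_i^\top$ satisfies

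$$u^\top Pv=w^\top\tilde Pw\ge1-2\|\Pi w\|_2^2\ge1-72\,m^{2/3}\eta'^2/N'^2.$$

Finally,

$$m^{2/3}N'=(1-\alpha)\{\langle P,B-C\rangle-m\theta\}+\alpha\{\langle P,B\rangle-m\theta-\lambda u^\top Pv\}.$$

By the trace inequality, $\langle P,B-C\rangle-m\theta\le m^{2/3}N$ and $\langle P,B\rangle-m\theta\le\lambda$. Substitute these bounds and divide by $m^{2/3}$. □

### Appendix 3: Proof of Theorem 1

Work on the event of Lemma 2 with $\Delta^\circ=0$ and $a=1$. Put $\Delta_k=C_k-C^*$ and $\varrho=c_2/(\kappa\ell)$. The small constant $c_2$ is chosen below, and $c_1$ is chosen last. The sample size condition says that $\varepsilon\le c_1^{-1/2}\kappa^{-7/2}\ell^{-2}$.

*Step 1: localization.* This is the standard inexact gradient argument (Freund & Grigas, 2016). Since $\|\Delta_k\|_*\le2\kappa$, we have $\|W(\Delta_k)\|\lesssim\sqrt\kappa\,\varepsilon$. By Assumption 1, some feasible multiple $\bar C$ of $C^*$ has $\|\bar C-C^*\|_F\le\varepsilon$. Hence $R(\bar C-C^*)\le b\varepsilon^2$.

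The choice of $V_k$ gives $\langle H(\Delta_k),V_k-\bar C\rangle\le2\lambda\|W(\Delta_k)\|$. Convexity and smoothness of $R$ now yield

$$R(\Delta_{k+1})\le(1-\alpha_k)R(\Delta_k)+\alpha_k\,O(\kappa^{3/2}\varepsilon)+4b\lambda^2\alpha_k^2.$$

By induction, $R(\Delta_k)\lesssim\kappa^{3/2}\varepsilon+\kappa^2/k$ for $k\ge1$.

For $\|\Delta\|_F\le\varrho$, Lemma 1 gives $\|H(\Delta)-\Delta\|_F\le\|\Delta\|_F/2$, and so $R(\Delta)\ge\|\Delta\|_F^2/4$. By convexity, $R\ge\varrho^2/4$ outside this ball. Thus, for $c_1$ large, there is $k_0\lesssim\kappa^4\ell^2$ such that $\|\Delta_k\|_F\le\varrho$ for all $k\ge k_0$.

*Step 2: the potential controls the error.* Let $B=C^*-Z$ and $\theta=\|Z\|+\varepsilon$, so that $\varepsilon\le\theta\lesssim\varepsilon$. Weyl's inequality and Assumption 1 give

$$\sum_i(s_i(B)-\theta)_+\le\sum_i(s_i(C^*)-\varepsilon)_+\le\lambda.$$

Put $N_k=N_\theta(B-C_k)$ and $M_k=N_k+2r^{1/3}\theta$. Since $B-C_k=-\Delta_k-Z$, we have $N_k\le\|\Delta_k\|_F$. We also have $\sum_{i\le m}s_i(\Delta_k)\le m^{2/3}M_k$ for $m\le r$.

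We apply Mirsky's (1960) inequality $\|A+A'\|_*\ge\sum_i|s_i(A)-s_i(A')|$, as in Oymak et al. (2011). It gives

$$\lambda\ge\|C^*+\Delta_k\|_*\ge\|C^*\|_*-\sum_{i\le r}s_i(\Delta_k)+\sum_{i>r}s_i(\Delta_k).$$

Hence $\|\Delta_k\|_*\le3r^{2/3}M_k$. So $s_m(\Delta_k)$ is at most $M_km^{-1/3}$ for $m\le r$, and at most $3r^{2/3}M_k/m$ for $m>r$. Summing squares and fourth powers,

$$\|\Delta_k\|_F^2\lesssim r^{1/3}M_k^2,\qquad\|\Delta_k^\top\Delta_k\|_F\lesssim M_k^2.\tag{5}$$

Define $E(C)$ by $-G(C)=B-C+E(C)$. Explicitly, $E(C^*+\Delta)=\Delta-H(\Delta)+W(0)-W(\Delta)$. For $k\ge k_0$ we have $\|\Delta_k\|_F\le1$ and $M_k\ge\varepsilon$. Lemmas 1 and 2 therefore give

$$\|E(C_k)\|^2\lesssim\varepsilon^2r^{2/3}M_k+\ell M_k^4.\tag{6}$$

*Step 3: contraction.* Let $\nu_k=c_3(r^{1/3}\sqrt\kappa\,\varepsilon+\kappa\alpha_k^{2/3})$ with $c_3\ge1$. Suppose that $k\ge k_0$ and $N_{k+1}\ge\nu_k$. Since $N_k\le N_{k+1}+2\lambda\alpha_k$, we have $M_k\lesssim N_{k+1}$. By (6) and $N_{k+1}\le\varrho$,

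$$\lambda(\|E(C_k)\|+2\lambda\alpha_k)^2\lesssim\kappa\varepsilon^2r^{2/3}N_{k+1}+\kappa\ell N_{k+1}^4+\kappa^3\alpha_k^2\le(c_3^{-2}+c_2+c_3^{-3})N_{k+1}^3.$$

The implied constant does not involve $c_2$ or $c_3$. For $c_2$ small and $c_3$ large, Lemma 3 gives $N_{k+1}\le(1-\alpha_k)N_k+\alpha_kN_{k+1}/2$. Hence $N_{k+1}\le(1-\alpha_k/2)N_k$. So for every $k\ge k_0$,

$$(k+2)N_{k+1}\le\max\{(k+1)N_k,\ (k+2)\nu_k\}.$$

The sequence $(k+2)\nu_k$ is increasing. By induction, $N_k\le\nu_{k-1}+(k_0+1)\varrho/(k+1)$.

For $c_1$ large, $\ell$ is large and $\kappa^6\ell^3\ge k_0$. When $k\ge\kappa^6\ell^3$, the last term is $O(\kappa^3\ell/k)=O(\kappa k^{-2/3})$. Therefore $M_k\lesssim r^{1/3}\sqrt\kappa\,\varepsilon+\kappa k^{-2/3}$, and (5) completes the proof. □

### Appendix 4: Proof of Theorem 2

The idea is that $E(C_j)$ changes slowly along the trajectory, so most of it can be absorbed into $B$. In this appendix, constants may depend on the fixed parameters and on the bound for $\lambda$. The notation $\tilde O$ also hides powers of $\ell$. We keep $B$ and $E$ as in Appendix 3.

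Apply Lemma 2, with $a$ large, at zero and at each point of a $1/n$-net of $\{\|\Delta\|_*\le2\lambda\}$. With probability tending to one, $\|Z\|=\tilde O(n^{-1/2})$ and, throughout this set,

$$\|W(\Delta)-W(\Delta')\|=\tilde O\big(\sqrt{\|\Delta-\Delta'\|_F/n}+1/n\big).\tag{7}$$

We work on this event with $n$ large. Fix $k\ge n$, and put

$$k_0=\lceil kn^{-0.02}\rceil,\qquad\delta=n^{-0.96},\qquad h=n^{-1/6},\qquad\nu=n^{-0.52}.$$

All bounds below are uniform in $k$.

*Step 1: objective values.* Let $\Gamma_j=\langle G(C_j),C_j-V_j\rangle$, which is at least $L(C_j)-L(\hat C)$. By (7) and Lemma 1, $\|G(C_{j+1})-G(C_j)\|=\tilde O(\alpha_j+1/n)$. The subgradient inequality at $C_{j+1}$ gives

$$L(C_{j+1})\le L(C_j)-\alpha_j\Gamma_j+\alpha_j\tilde O(\alpha_j+1/n).$$

By induction, $L(C_j)-L(\hat C)=\tilde O(1/j+1/n)$. Thus, for $j\ge k_0$,

$$L(C_j)-L(\hat C)\le\delta,\qquad L(C_{j+1})\le L(C_j)+\alpha_j(\delta-\Gamma_j).\tag{8}$$

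Since $\sum_{j=k_0}^k\alpha_j\lesssim\ell$, summation gives $\sum_{j=k_0}^k\alpha_j\Gamma_j\lesssim\delta\ell$.

*Step 2: localization.* For feasible $C,C'$ within $4\sqrt\delta$ of $C^*$, Lemma 1 and (7) give

$$\|E(C)-E(C')\|=\tilde O\big(\sqrt{\|C-C'\|_F/n}+\delta\big).\tag{9}$$

As $E(C^*)=0$, we have $\|E(C)\|_F\le\eta_0=\tilde O(n^{-0.74})$ there.

Let $C^\dagger$ be the Frobenius projection of $B$ onto the ball. Then $\|C^\dagger-C^*\|_F\le\|Z\|_F\le\sqrt\delta$. For feasible $C$ within $3\sqrt\delta$ of $C^\dagger$, integrating $G$ along the segment shows that

$$L(C)-L(C^\dagger)\ge\tfrac12\|C-C^\dagger\|_F^2-\eta_0\|C-C^\dagger\|_F.$$

By convexity and (8), $\|\hat C-C^\dagger\|_F\le2\eta_0$, and $\|C_j-C^\dagger\|_F\le2\sqrt\delta$ for $j\ge k_0$.

*Step 3: the trajectory moves slowly.* Cut $\{k_0,\dots,k-1\}$ into $\bar w\lesssim\ell/h$ consecutive blocks, each with $\sum\alpha_j\in[h,3h]$. Let $j_w$ minimize $\Gamma_j$ in block $w$, and set $j_{\bar w+1}=k$. Put $\omega_w^2=6h(\delta+\Gamma_{j_w})$. By Step 1, $\sum_w\omega_w^2\lesssim\delta\ell$.

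For $j_w\le j\le j_{w+1}$, the matrix $C_j$ is a convex combination of $C_{j_w}$ and a feasible point, with weight at most $6h$ on the latter. Together with (8), this gives

$$L(C_j)-L(C_{j_w})-\langle G(C_{j_w}),C_j-C_{j_w}\rangle\le\omega_w^2.$$

Write $D=\|C_j-C_{j_w}\|_F$. By (9), the left side is at least $D^2/2-D\,\tilde O(\sqrt{D/n}+\delta)$. So either $D\le2\omega_w$ or $D=\tilde O(\delta)$. Since $\omega_w\ge\sqrt{h\delta}$, we have $D\le2\omega_w$ in both cases.

For $j_w\le j<j_{w+1}$, put $\eta_j=\|E(C_j)-E(C_{j_w})\|+2\lambda\alpha_j$. By (9) and the Cauchy–Schwarz inequality,

$$\sum_j\alpha_j\eta_j^2=\tilde O\Big(\frac hn\sum_w\omega_w+\delta^2\Big)=\tilde O\big(\sqrt{h\delta}/n\big).\tag{10}$$

*Step 4: recentering.* Let $\theta(A)$ be the least $\theta\ge0$ with $\sum_i(s_i(A)-\theta)_+\le\lambda$. This function is 1-Lipschitz in operator norm. Put $B_w=B+E(C_{j_w})$, and define

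$$\Psi(C)=N_{\theta(B)}(B-C),\qquad\Psi_w(C)=N_{\theta(B_w)}(B_w-C).$$

Then $|\Psi_w-\Psi|\lesssim\eta_0$. The projection $C^\dagger$ soft-thresholds the singular values of $B$ at $\theta(B)$. Hence $\Psi(C^\dagger)=0$, and $\Psi(C_{j_1})\lesssim\sqrt\delta$.

For $j_w\le j<j_{w+1}$, Lemma 3 applied with $B_w$ implies

$$(\Psi_w(C_{j+1})-\nu)_+\le(1-\alpha_j)(\Psi_w(C_j)-\nu)_++72\lambda\alpha_j\eta_j^2/\nu^2.$$

Iterate from $j_1\le2k_0$ to $k$, paying $O(\eta_0)$ at each change of center. The product of the factors $1-\alpha_j$ is $O(n^{-0.04})$. By (10),

$$\Psi(C_k)\lesssim\nu+n^{-0.04}\sqrt\delta+\tilde O\Big(\frac{\eta_0}h+\frac{\sqrt{h\delta}}{n\nu^2}\Big)\lesssim\nu.$$

The last inequality holds because $0.74-1/6$ and $0.44+1/12$ both exceed $0.52$.

*Step 5: from the potential to the distance.* Let $\theta=\theta(B)$, which is at most $\|Z\|$. Let $A=B-C_k$. By Step 4, $\|A\|\le\theta+\nu'$ with $\nu'\lesssim\nu$. If $\theta=0$, then $C^\dagger=B$ and $\|C_k-C^\dagger\|\le\nu'$.

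Otherwise, let $C^\dagger$ have rank $m$ and singular vector matrices $U_1,U_2$. Put $P=U_1U_2^\top$ and $C^\perp=(I-U_1U_1^\top)C_k(I-U_2U_2^\top)$. We have $\langle P,B\rangle=\lambda+m\theta$ and $\langle P,C_k\rangle+\|C^\perp\|_*\le\lambda$. Hence

$$m\theta+\|C^\perp\|_*\le\langle P,A\rangle\le m(\theta+\nu').$$

It follows that $\|C^\perp\|_*\le m\nu'$, and that

$$\|(C^\dagger-C_k)U_2\|_F^2=\|AU_2-\theta U_1\|_F^2\le m\{(\theta+\nu')^2-\theta^2\}.$$

The same bound holds for $U_1^\top(C^\dagger-C_k)$. Thus $\|C_k-C^\dagger\|_F^2\lesssim\theta\nu+\nu^2=\tilde O(n^{-1.02})$. With Step 2, this proves the first claim.

For the second claim, (2) gives $\max_i\|x_i\|_2=O(\sqrt\ell)$. By Lindeberg's theorem, $-\sqrt nZ$ converges in law to $\sqrt{\tau(1-\tau)}\,\mathcal G$. Projection onto a closed convex set is 1-Lipschitz, and its directional derivative at a point of the set is the projection onto the tangent cone. This gives the limit law of $\sqrt n(C^\dagger-C^*)$, and hence that of $\sqrt n(C_{k_n}-C^*)$. □

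### Appendix 5: Proofs for the examples

In both proofs, column $j$ of $G(C)$ is $g_j(c_j-c_j^*)$, where

$$g_j(\delta)=\frac1n\sum_ix_i\big(1\{\xi_{ij}<x_i^\top\delta\}-\tfrac12\big).$$

**Proof of Theorem 3** Let $\mu=\sqrt{2/\pi}$. For $z\ne0$, the number $\mathbb P(\xi_{ij}<z)-1/2$ has the sign of $z$ and modulus in $[a/2,1/2]$. So for $\delta\ne0$, the vector $\mathbb Eg_j(\delta)$ is a positive multiple of $\delta$, with length in $[a\mu/2,\mu/2]$. The uniform law of large numbers for VC classes gives, with probability tending to one,

$$\langle g_j(\delta),\delta\rangle\ge a\mu\|\delta\|_2/4,\qquad\|g_j(\delta)\|_2\le\mu\qquad\text{for all }j\text{ and all }\delta\ne0.$$

Thus $L$ increases strictly along every ray from $C^*$, and $\hat C=C^*$.

The iterates belong to a countable set determined by $X$ and $\lambda$ alone. By Fubini's theorem, for almost every $v^*$, almost surely no member of this set has a $j$-th column of length $\lambda|v_j^*|$, for any $j$. So every column of every $C_k-C^*$ is nonzero. Consequently

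$$\|G(C_k)\|\ge\|G(C_k)\|_F/\sqrt p\ge(a\mu/4)\sqrt{q/p}\ge2\mu.$$

The leading singular pair then satisfies $|v_j|=|u^\top g_j|/\|G(C_k)\|\le1/2$. Hence all columns of all $V_k$ and $C_k$ have length at most $\lambda/2$. The first column of $C^*$ has length at least $3\lambda/4$. □

**Proof of Theorem 4** Both $g_1$ and $g_2$ are nondecreasing step functions. We first show that $g_2$ stays away from zero.

By Chebyshev's inequality, for a large constant $t$ and large $n$, we have $g_2(-t/\sqrt n)<0<g_2(t/\sqrt n)$ with probability at least $1-\beta/4$. Write $(x_i,\xi_{i2})=\zeta_i(\cos\varphi_i,\sin\varphi_i)$. The radii $\zeta_i$ are independent Rayleigh variables, independent of the angles.

The indicators in $g_2$ depend only on the angles. On $[-t/\sqrt n,t/\sqrt n]$ they form at most $2M+1$ patterns, where $M=\#\{i:|\tan\varphi_i|\le t/\sqrt n\}$ and $\mathbb EM\le t\sqrt n$. Given the angles, each pattern produces a value $ng_2=\frac12\sum_i\pm\zeta_i\cos\varphi_i$.

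This variable is log-concave. Its conditional variance is of order $n$ on the event $\sum_i\cos^2\varphi_i\ge n/4$, whose probability tends to one. A log-concave density is bounded by the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5). So the probability that some pattern has $n|g_2|\le\gamma$ is $O(t\gamma)+o(1)$. For small $\gamma$, monotonicity now gives $\inf_\delta|g_2(\delta)|\ge\gamma/n$ with probability at least $1-\beta/2$.

Put $D_k=\lambda-(C_k)_1\ge0$ and $\bar D=c'\min\{\lambda/n,(\lambda/n^2)^{1/3}\}$. Apply Chebyshev's inequality to $g_1(-\bar D)$ and $g_1(0)$. With probability at least $1-\beta/2$, we get $|g_1|\le t'(\bar D+n^{-1/2})$ on $[-\bar D,0]$, where $t'$ depends only on $\beta$. On the two events, $D_k\le\bar D$ implies

$$\lambda-(V_k)_1\ge\frac{\lambda g_2^2}{2(g_1^2+g_2^2)}\ge c''\lambda\min\Big\{\frac1n,\frac1{n^2\bar D^2}\Big\}\ge\bar D.$$

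Here $c''$ depends only on $\beta$, and the last inequality holds for $c'$ small.

So if $D_k\le\bar D$, then $D_{k+1}\ge(1-\alpha_k)D_k+\alpha_k\bar D$. If $D_k>\bar D$ and $k\ge1$, then $D_{k+1}\ge(1-\alpha_k)D_k\ge\bar D/3$. As $\alpha_1=2/3$, induction gives $D_k\ge\bar D/3$ for all $k\ge2$. □
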